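# Optimal Constants for Higher Order Strong Convexity and Global Strict Minimizers in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Jiménez and Novo characterized the strong cone-convexity of order $k$ of a locally Lipschitz map on an open convex set in two ways: by a first order inequality, and by the strong monotonicity of the generalized Jacobian. We obtain the optimal form of both characterizations for every $k\ge2$. In particular, the first order inequality with constant $e$ implies strong cone-convexity with constant $\kappa_ke$, and $\kappa_k$ cannot be increased. This number is given by the solution of an explicit integral equation and satisfies $\kappa_k=4k^{-k/(k-1)}+O(k^{-3}\log k)$, whereas the usual factor is $2^{2-k}$. In the second part we show that local weak minimizers of a strongly cone-convex map of order $k$ on any convex set are global strict minimizers of order $k$. We also prove a converse, through linear perturbations and with the optimal constant, for continuous maps in finite dimension that are cone-convex or have a compact convex domain.

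*Keywords:* Vector optimization, higher order strong convexity, strong monotonicity, best constants, strict minimizers, generalized Jacobian

*Mathematics Subject Classification:* 52A41, 90C29, 26B25, 49J52

## 1. Introduction and preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces and let $C\subset X$ be a convex set with at least two points. The space $Y$ is ordered by a closed, pointed convex cone $D$ with nonempty interior, so that $z\ge_Dz'$ means $z-z'\in D$. For $f:C\to Y$ we put
$$G_f(x,y,t)=tf(x)+(1-t)f(y)-f(tx+(1-t)y).$$
The map $f$ is $D$-convex if $G_f\ge_D0$. The next notion is due to Lin and Fukushima [11] for real functions and to Gutiérrez, Jiménez and Novo [8] for maps from $\mathbb R^n$ to $\mathbb R^p$.

**Definition 1.1.** The map $f$ is strongly $D$-convex of order $k$ on $C$ with constant $e\in\operatorname{int}D$ if
$$G_f(x,y,t)\ge_Dt(1-t)\|x-y\|^ke\quad\forall x,y\in C,\ t\in[0,1].\tag{1}$$

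*Throughout the paper $k\ge2$.* It is well known that (1) cannot hold for $k<2$.

Given a set-valued map $T$ that assigns to each point of $C$ a nonempty set of linear maps from $X$ to $Y$, consider the first order inequality
$$f(x)\ge_Df(y)+A(x-y)+\|x-y\|^ke\quad\forall x,y\in C,\ A\in T(y),\tag{2}$$
and the strong monotonicity condition
$$(B-A)(y-x)\ge_D\|y-x\|^ke\quad\forall x,y\in C,\ A\in T(x),\ B\in T(y).\tag{3}$$
Suppose that $C\subset\mathbb R^n$ is open, $f:C\to\mathbb R^p$ is locally Lipschitz and $T=\partial f$ is the Clarke generalized Jacobian. Theorems 2.5 and 2.9 in [8] state that if one of (1), (2), (3) holds for some $e\in\operatorname{int}D$, then the other two hold with possibly different constants. Theorem 3.4 in [8] states that, for a continuous map satisfying (1) on a closed convex subset of $\mathbb R^n$, local strict minimizers of order $k$ are global strict minimizers of order $k$.

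Going from (1) to (2) preserves $e$, and going from (2) to (3) doubles it. The way back is much more costly. In [8], condition (2) yields (1) with $2^{2-k}e$, and (3) yields (1) with $2^{2-k}e/k$. The factor $2^{2-k}$ is the minimum of $t^{k-1}+(1-t)^{k-1}$. It also appears in [11], [3] and [10, Definition 3.2], and the weight behind it is used in [17, Section 3.5] and, recently, in [12, Appendix A].

For real functions, a direct integration of (3), which belongs to the classical theory of uniform convexity (see [15, 17, 1]), gives (1) with $e/k$. Hence (2) gives (1) with $2e/k$. This is the best general factor that we know of in the literature. Gaudiello, Guibé and Murat [7] have recently determined the best constants of strong convexity and strong monotonicity for the particular function $\|x\|^k$.

In this work we find the exact loss over the whole class of functions. Our main result, Theorem 3.2, shows that in the above Lipschitz setting (2) is equivalent, with the same $e$, to
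$$G_f(x,y,t)\ge_DW_k(t)\|x-y\|^ke\quad\forall x,y\in C,\ t\in[0,1],\tag{4}$$
for a weight $W_k$ that cannot be increased at any point. The best factor in the passage from (2) to (1) is $\kappa_k=4W_k(1/2)$. We have no closed formula for $\kappa_k$. It is determined by the unique solution of equation (5) below, and explicit bounds show that $2/k<\kappa_k<1$ for $k>2$ and that $k\kappa_k\to4$. To our knowledge these results are new even for $n=p=1$.

We write $D^+$ for the cone of continuous linear functionals that are nonnegative on $D$, and $\lambda f$ for $\lambda\circ f$. Recall that $z\in D$ if and only if $\lambda z\ge0$ for all $\lambda\in D^+$, and that $\lambda e>0$ if $\lambda\in D^+\setminus\{0\}$ and $e\in\operatorname{int}D$. We use three facts from Clarke [4, Propositions 2.1.2 and 2.2.7, Theorem 2.6.6], for locally Lipschitz $h:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^p$:

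- the generalized directional derivative is $h^\circ(z;v)=\max\{\xi v:\xi\in\partial h(z)\}$;
- if $h$ is convex, $\partial h$ is its usual subdifferential;
- $\partial(\lambda f)(z)=\lambda\partial f(z)$ for every linear functional $\lambda$.

In Section 2 we construct the extremal function and estimate $\kappa_k$. Section 3 contains the optimal characterizations. In Section 4 we weaken the hypotheses of [8, Theorem 3.4] and prove a converse of it.

## 2. An extremal function

Our construction rests on the equation
$$g(y)=\max_{y\le x\le1}\Big\{(x+y)^{k-1}-\frac1{x+y}\int_y^xg(s)\,ds\Big\},\qquad0<y\le1.\tag{5}$$
It is motivated by the link between uniform convexity and martingales (Pisier [14]) and by Burkholder's method of special functions (see [13]). No probability is used in the proofs.

**Lemma 2.1.** *Equation (5) has a unique continuous solution $g$ on $(0,1]$, and the same is true on each interval $[\delta,1]$ with $0<\delta<1$. Moreover, $g(y)\ge(2y)^{k-1}$, $g(1)=2^{k-1}$ and $g(y)\to0$ as $y\to0^+$.*

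*Proof.* Let $Pg(y)$ be the right-hand side of (5). Writing $x=y+s(1-y)$ with $s\in[0,1]$, we see that $P$ maps the space of continuous functions on $[\delta,1]$ into itself. Also,
$$|Pg(y)-Ph(y)|\le\frac1{2\delta}\int_y^1|g-h|.$$
By induction, $P^m$ has Lipschitz constant at most $(2\delta)^{-m}/m!$ for the supremum norm. So $P$ has a unique fixed point, which is the uniform limit of the iterates of any continuous function. By uniqueness, the fixed points for different values of $\delta$ agree on their common domain.

The choice $x=y$ gives $g(y)\ge(2y)^{k-1}$, with equality for $y=1$. Inserting this bound in (5), we obtain $g(y)\le\max_{y\le x\le1}\theta(x,y)$, where
$$\theta(x,y)=(x+y)^{k-1}-\frac{2^{k-1}(x^k-y^k)}{k(x+y)}.$$
With $\theta(0,0)=0$, this function is continuous on the compact triangle $0\le y\le x\le1$. Since $\theta(x,0)=(1-2^{k-1}/k)x^{k-1}\le0$, it follows that $g(0^+)=0$. □

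We set $g(0)=0$ and define, for $x\in[-1,1]$ and $t\in[0,1]$,
$$F(x)=\int_0^{|x|}g,\qquad W_k(t)=2^{-k}\big(F(1)-F(2t-1)\big),\qquad\kappa_k=4W_k(\tfrac12)=2^{2-k}\int_0^1g.$$
For $k=2$ one has $g(y)=2y$, $W_2(t)=t(1-t)$ and $\kappa_2=1$. Equation (5) says that
$$F(x)-F(y)+g(y)(x+y)\ge(x+y)^k\quad\text{for }0\le y\le x\le1,\tag{6}$$
and that for each $y>0$ equality holds for some $x\in[y,1]$. The case $y=0$ of (6) follows by continuity.

The following property of $g$ is the key step.

**Lemma 2.2.** *The function $g$ is convex on $[0,1]$. At every $y\in(0,1)$ where it is differentiable,*
$$\frac{k\,g(y)}{1+y}\le g'(y)\le k(1+y)^{k-2}.\tag{7}$$

*Proof.* The case $k=2$ is clear, so let $k>2$. The function
$$\psi(x,y)=(x+y)^{k-1}-\frac{F(x)-F(y)}{x+y}$$
is of class $C^1$ on $(0,1]^2$, and $g(y)=\max_{y\le x\le1}\psi(x,y)$. Differentiation gives
$$\partial_y\psi(x,y)=k(x+y)^{k-2}+\frac{g(y)-\psi(x,y)}{x+y}.\tag{8}$$

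Let $y_0\in(0,1)$ and choose $x_0\in[y_0,1]$ with $g(y_0)=\psi(x_0,y_0)$. If $x_0=y_0$, then $g(y_0)=(2y_0)^{k-1}$, and so $\partial_x\psi(y_0,y_0)=(k-2)(2y_0)^{k-2}>0$. This contradicts maximality. Hence $x_0>y_0$, and $g(y)\ge\psi(x_0,y)$ for $y$ near $y_0$. By (8), for these $y$,
$$\partial_y\psi(x_0,y)\ge k(x_0+y)^{k-2},\quad\text{with equality at }y=y_0.\tag{9}$$

Suppose that $g$ is not convex. Then there are $y_0\in(0,1)$ and an affine function $\ell$ such that $g\le\ell$ near $y_0$ and $g(y_0)=\ell(y_0)$. With $x_0$ as above, $\ell$ touches $\psi(x_0,\cdot)$ from above at $y_0$, so its slope is $k(x_0+y_0)^{k-2}$. Since $k>2$, (9) gives $g(y)\ge\psi(x_0,y)>\ell(y)$ for $y$ slightly larger than $y_0$, a contradiction.

Finally, if $g$ is differentiable at $y_0$, then $g'(y_0)=\partial_y\psi(x_0,y_0)=k(x_0+y_0)^{k-2}$. Now (7) follows from $x_0\le1$ and $g(y_0)\le(x_0+y_0)^{k-1}$. □

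Being convex and nonnegative with $g(0)=0$, the function $g$ is nondecreasing and satisfies
$$g(sy)\le s\,g(y),\qquad|g(s)-g(y)|\ge g(|s-y|)\qquad\forall s,y\in[0,1].\tag{10}$$
We extend it by $g(s)=Ms^{k-1}$ for $s>1$, where $M=(k+1)2^{k-1}$. Then $F(x)=\int_0^{|x|}g$ is an even convex function on $\mathbb R$, differentiable except at $\pm1$.

**Lemma 2.3.** *For all $x,y\in\mathbb R$ and $q\in\partial F(y)$,*
$$F(x)\ge F(y)+q(x-y)+|x-y|^k.\tag{11}$$

*Proof.* By symmetry we may assume $y\ge0$. As (11) is affine in $q$ and $\partial F(1)=[g(1),M]$, it is enough to consider two cases.

*Case (i): $y\le1$ and $q=g(y)$.* Put $\Delta(x,y)=F(x)-F(y)-g(y)(x-y)$. If $-1\le x\le-y$, then (11) is (6).

If $x=-s$ with $0\le s<y$, the convexity of $g$ gives $2\int_s^yg\le(g(s)+g(y))(y-s)$. Therefore
$$\Delta(-s,y)-\Delta(-y,s)=(g(y)-g(s))(s+y)-2\int_s^yg\ge2\big(sg(y)-yg(s)\big)\ge0,$$
by (10). Moreover $\Delta(-y,s)\ge(s+y)^k$ by (6), and so (11) holds.

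If $0\le x\le1$, let $I$ be the interval with endpoints $x$ and $y$. By (10), and by (6) with $y=0$,
$$\Delta(x,y)=\int_I|g(s)-g(y)|\,ds\ge\int_Ig(|s-y|)\,ds=F(|x-y|)\ge|x-y|^k.$$

It remains to treat $|x|>1$. The function $x\mapsto\Delta(x,y)-|x-y|^k$ is nonnegative at $\pm1$. For $x>1$ its derivative is at least $(M-2^{k-1}-k)x^{k-1}\ge0$. For $x<-1$ its derivative is at most $(k2^{k-1}-M)|x|^{k-1}\le0$. So the function is nonnegative for $|x|>1$.

*Case (ii): $y\ge1$ and $q=My^{k-1}$.* We claim that $|F'(s)-q|\ge k|s-y|^{k-1}$ for $s\ne\pm1$. Indeed:

- for $s>1$, $\ |F'(s)-q|=M|s^{k-1}-y^{k-1}|\ge M|s-y|^{k-1}$;
- for $|s|<1$, $\ q-F'(s)\ge(M-2^{k-1})y^{k-1}=k(2y)^{k-1}\ge k(y-s)^{k-1}$;
- for $s<-1$, $\ q-F'(s)=M(y^{k-1}+|s|^{k-1})\ge2^{2-k}M(y-s)^{k-1}\ge k(y-s)^{k-1}$.

As $F'(s)-q$ has the sign of $s-y$, integration from $y$ to $x$ gives (11). □

Next we show that, on $[-1,1]$, no function satisfying (11) lies closer to its chord than $F$.

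**Lemma 2.4.** *Let $\varphi,q:[-1,1]\to\mathbb R$ satisfy $\varphi(x)\ge\varphi(y)+q(y)(x-y)+|x-y|^k$ for all $x,y\in[-1,1]$. Then*
$$t\varphi(1)+(1-t)\varphi(-1)-\varphi(2t-1)\ge2^kW_k(t)\quad\forall t\in[0,1].$$

*Proof.* The function $\varphi$ is a supremum of affine functions on a compact interval, so it is convex and continuous. After subtracting an affine function we may assume $\varphi(\pm1)=F(1)$. We must then prove $\varphi\le F$.

Fix $\varepsilon>0$ and let $y$ maximize $w(x)=\varphi(x)-F(x)+\varepsilon|x|$ on $[-1,1]$. For all $x\in[-1,1]$,
$$q(y)(x-y)\le\varphi(x)-\varphi(y)\le F(x)-F(y)-\varepsilon(|x|-|y|).\tag{12}$$
If $y=0$, adding (12) for $x$ and $-x$ gives $F(x)\ge\varepsilon|x|$. This is impossible because $F(0)=F'(0)=0$.

Suppose that $0<|y|<1$. By reflection we may take $y>0$, and then (12) forces $q(y)=g(y)-\varepsilon$. Choose $x\in[y,1]$ for which (6) is an equality. By hypothesis,
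$$\varphi(-x)-\varphi(y)\ge-(g(y)-\varepsilon)(x+y)+(x+y)^k=F(x)-F(y)+\varepsilon(x+y).$$
Hence $w(-x)-w(y)\ge2\varepsilon x>0$, a contradiction.

Therefore $|y|=1$ and $\varphi-F\le w\le\varepsilon$. We conclude by letting $\varepsilon\to0$. □

**Proposition 2.5.**

(i) *$W_k(t)=W_k(1-t)\ge\kappa_kt(1-t)$ on $[0,1]$, and $W_k(t)/t\to1$ as $t\to0^+$.*

(ii) *$W_k(t)=\dfrac{t-t^k}{k-1}$ for $(k-1)^{-1/k}\le t\le1$.*

(iii) *We have*
$$0\le\kappa_k-4k^{-k/(k-1)}\le\frac4{k^2-1}\Big(\frac1{k-1}+\frac{\log(k-1)}k\Big).$$

(iv) *If $k>2$, then $2/k<\kappa_k<1$.*

*Proof.* (i) The symmetry is clear, and the limit follows from $g(1)=2^{k-1}$. By (10), $F(y)=y\int_0^1g(ys)\,ds\le y^2F(1)$ for $y\in[0,1]$. Hence $W_k(t)\ge2^{-k}F(1)(1-(2t-1)^2)=\kappa_kt(1-t)$.

For the other parts we may assume $k>2$. Put $t_*=(k-1)^{-1/k}\in(\frac12,1)$, $y_*=2t_*-1$ and
$$g_0(y)=\frac{k(1+y)^{k-1}-2^{k-1}}{k-1},\qquad V(t)=2^{-k}\int_{2t-1}^1g_0=\frac{t-t^k}{k-1}.$$

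(ii) By Lemma 2.1 it suffices to check that $g_0$ solves (5) on $[y_*,1]$. With $t=(1+y)/2$ and $d=(1-x)/2\in[0,1-t]$, a computation gives
$$\int_y^xg_0+g_0(y)(x+y)-(x+y)^k=\frac{2^k}{k-1}R(t,d),$$
where
$$R(t,d)=(1-d)^k-1+(2-kt^{k-1})d+(k-1)\big(t^k-(t-d)^k\big).$$
Since $R(t,0)=0$, we only need $R(t,d)\ge0$ for $t\ge t_*$. For $t\ge d$,
$$\partial_tR=k(k-1)(t-d)\big(t^{k-2}-(t-d)^{k-2}\big)\ge0.$$
As $d\le1-t<t_*$, it follows that
$$R(t,d)\ge R(t_*,d)=(1-d)^k-(1-d/t_*)^k+(2-kt_*^{k-1})d.$$
The right-hand side is nonnegative, because the weighted arithmetic-geometric mean inequality gives $kt_*^{k-1}=k^{1/k}\big(\tfrac k{k-1}\big)^{(k-1)/k}\le2$.

(iii) The function $g$ is absolutely continuous on $[0,1]$. By (7), $g'\le g_0'$ almost everywhere, and $g(1)=g_0(1)$. So $g\ge g_0$ on $[0,1]$. The maximum of $V$ on $[0,1]$ is $k^{-k/(k-1)}$, attained at $t_0=k^{-1/(k-1)}\ge1/2$. Thus $W_k(1/2)\ge W_k(t_0)\ge V(t_0)$, which is the lower bound.

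By (7) again, $g(y)/(1+y)^k$ is nondecreasing. Hence
$$2^{-k}\int_0^{y_*}g\le2^{-k}\,\frac{g_0(y_*)(1+y_*)}{k+1}=\frac{kt_*^k-t_*}{k^2-1}=\frac1{k^2-1}\Big(\frac1{k-1}+1-t_*\Big).$$
The upper bound follows from $W_k(1/2)=V(t_*)+2^{-k}\int_0^{y_*}g$, together with $V(t_*)\le V(t_0)$ and $1-t_*\le k^{-1}\log(k-1)$.

(iv) As $k<2^{k-1}$, part (iii) gives $\kappa_k>2/k$. The convex function $g$ is not affine, since it equals $g_0$ near $1$. So $\int_0^1g<g(1)/2=2^{k-2}$, that is, $\kappa_k<1$. □

**Example 2.6.** For $k=10$, part (iii) gives $0.309<\kappa_{10}<0.324$, while $2/k=0.2$ and $2^{2-k}<0.004$.

For $k=3$, let $y_1=(3-\sqrt3)/6$. Then $R(\frac{1+y_1}2,d)=d(d-\frac32y_1)^2\ge0$, so the proof of (ii) shows that $g=g_0$ on $[y_1,1]$. On $[0,y_1]$ we have $4y^2\le g(y)\le g_0(y_1)y/y_1$. Integration gives $0.773<\kappa_3<0.778$, while $2/k=2/3$ and $2^{2-k}=1/2$.

## 3. Higher order strong cone-convexity with optimal constants

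The first result needs neither finite dimension, nor openness of $C$, nor continuity of $f$.

**Theorem 3.1.** *Let $f:C\to Y$ satisfy (2) for some $e\in\operatorname{int}D$ and some $T$ with nonempty values. Then (4) holds. In particular, $f$ is strongly $D$-convex of order $k$ on $C$ with constant $\kappa_ke$.*

*Proof.* Fix $x\ne y$ in $C$ and $\lambda\in D^+\setminus\{0\}$. For $s\in[-1,1]$ let $z_s=\frac12(x+y)+\frac s2(x-y)$ and choose $A_s\in T(z_s)$. Put $c=2^{-k}\|x-y\|^k\lambda e>0$. By (2), the functions
$$\varphi(s)=\frac{\lambda f(z_s)}c,\qquad q(s)=\frac{\lambda A_s(x-y)}{2c}$$
satisfy the hypothesis of Lemma 2.4. Since $z_{2t-1}=tx+(1-t)y$, that lemma gives $\lambda G_f(x,y,t)\ge W_k(t)\|x-y\|^k\lambda e$. As $\lambda$ is arbitrary, (4) holds. The last assertion follows from Proposition 2.5(i). □

We can now state the main result.

**Theorem 3.2.** *Let $C\subset\mathbb R^n$ be open and convex, let $f:C\to\mathbb R^p$ be locally Lipschitz, and let $T=\partial f$ and $e\in\operatorname{int}D$.*

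(i) *Conditions (2) and (4) are equivalent. They imply that $f$ is strongly $D$-convex of order $k$ on $C$ with constant $\kappa_ke$.*

(ii) *Condition (3) implies that $f$ is strongly $D$-convex of order $k$ on $C$ with constant $e/k$.*

*Both statements are optimal, for every $D$ and $e$, in the following sense.*

(iii) *For every $n$ there is a locally Lipschitz map on the whole Euclidean space $\mathbb R^n$ that satisfies (2), and for which (4) is an equality at some pair $x\ne y$ for all $t\in[0,1]$. So $W_k$ cannot be increased at any point, and $\kappa_k$ cannot be increased.*

(iv) *For every $t\in(0,1)$ there is a $C^1$ map $f:\mathbb R\to\mathbb R^p$ that satisfies (3) and $G_f(1,0,t)=t(1-t)e/k$.*

*Proof.* (i) By Theorem 3.1, we only have to prove that (4) implies (2). Let $\lambda\in D^+$ and $A\in\partial f(y)$. By (4), $\lambda f$ is convex, so $\lambda A$ is a subgradient of $\lambda f$ at $y$. Therefore, for $t\in(0,1]$,
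$$t\lambda A(x-y)\le\lambda f(y+t(x-y))-\lambda f(y)\le t\big(\lambda f(x)-\lambda f(y)\big)-W_k(t)\|x-y\|^k\lambda e.$$
We divide by $t$ and let $t\to0^+$. By Proposition 2.5(i), and since $\lambda$ is arbitrary, we obtain (2).

(ii) Fix $x,y\in C$ and $\lambda\in D^+$. Let $z_s=y+s(x-y)$ and $\varphi(s)=\lambda f(z_s)$, which is Lipschitz on $[0,1]$. Wherever $\varphi'(s)$ exists, it lies between $-(\lambda f)^\circ(z_s;y-x)$ and $(\lambda f)^\circ(z_s;x-y)$. Hence it equals $\lambda A_s(x-y)$ for some $A_s\in\partial f(z_s)$. By (3), for any two such points $s_1<s_2$,
$$\varphi'(s_2)-\varphi'(s_1)\ge(s_2-s_1)^{k-1}\|x-y\|^k\lambda e.$$
Consequently, for $t\in(0,1)$,
$$\lambda G_f(x,y,t)=t(1-t)\int_0^1\big[\varphi'(t+s(1-t))-\varphi'(t-st)\big]\,ds\ge\frac{t(1-t)}k\|x-y\|^k\lambda e.$$

(iii) Let $f(x)=F(\|x\|)e$. Write $y=\rho u$, with $\rho\ge0$ and $\|u\|=1$. The elements of $\partial f(y)$ are the maps $v\mapsto q\langle u,v\rangle e$ with $q\in\partial F(\rho)$. Given $x$, put $r=\|x\|$ and $\langle u,x\rangle=rw$, with $w\in[-1,1]$. Then (2) becomes
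$$F(r)-F(\rho)-q(rw-\rho)-(r^2+\rho^2-2r\rho w)^{k/2}\ge0.$$
The left-hand side is concave in $w$, because $k\ge2$. It is nonnegative for $w=\pm1$ by Lemma 2.3. So (2) holds. Finally, for every unit vector $u$,
$$G_f(u,-u,t)=\big(F(1)-F(2t-1)\big)e=W_k(t)\|2u\|^ke.$$
For $t=1/2$ this shows that (1) fails with the constant $ce$ whenever $c>\kappa_k$.

(iv) Let $f=he$, where, with $a_+=\max\{a,0\}$,
$$h(x)=\frac1k\Big((1-t)^{2-k}(x-t)_+^k+t^{2-k}(t-x)_+^k\Big).$$
For $a,b\ge0$, the convexity of $s\mapsto s^{k-1}$ gives
$$h'(t+a)-h'(t-b)=(1-t)\Big(\frac a{1-t}\Big)^{k-1}+t\Big(\frac bt\Big)^{k-1}\ge(a+b)^{k-1}.$$
For two points on the same side of $t$, (3) follows from the superadditivity of $s^{k-1}$, since both coefficients $(1-t)^{2-k}$ and $t^{2-k}$ are at least $1$. Lastly, $th(1)+(1-t)h(0)-h(t)=t(1-t)/k$. □

Theorem 3.2 sharpens Theorems 2.5 and 2.9 in [8]. The factors $2^{2-k}$ and $2^{2-k}/k$ obtained there are replaced by the optimal ones, $\kappa_k$ and $1/k$. The integration in part (ii) is the classical scalar argument mentioned in the introduction, and we claim no novelty for it.

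Now let $f$ be as in Theorem 3.2 and strongly $D$-convex of order $k$, and fix $e\in\operatorname{int}D$. For $j=1,2,3$, let $\sigma_j$ be the largest $c>0$ such that condition $(j)$ holds with $ce$ in place of $e$.

**Corollary 3.3.** *We have*
$$\kappa_k\le\frac{\sigma_1}{\sigma_2}\le1,\qquad\frac1k\le\frac{\sigma_1}{\sigma_3}\le\frac12,\qquad\frac1k\le\frac{\sigma_2}{\sigma_3}\le\frac12,$$
*and each of the six bounds is attained by some function.*

*Proof.* The argument in Theorem 3.2(i), with $t(1-t)$ in place of $W_k(t)$, gives $\sigma_1\le\sigma_2$. Adding two instances of (2) gives $2\sigma_2\le\sigma_3$. By Theorem 3.2, $\kappa_k\sigma_2\le\sigma_1$ and $\sigma_3\le k\sigma_1$. These four inequalities imply the six bounds.

The map in Theorem 3.2(iii) has $\sigma_2\ge1$ and $\sigma_1\le\kappa_k$, so $\sigma_1=\kappa_k\sigma_2$. The map $x^2e$ on $(0,1)$ has $\sigma_1=\sigma_2=1$ and $\sigma_3=2$. The map $x^ke$ on $(0,\infty)$ has $\sigma_3\ge k$ by superadditivity, and $\sigma_2\le1$, as one sees by letting $y\to0^+$ in (2). Hence $\sigma_1=\sigma_2=\sigma_3/k$ for this map. □

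## 4. Strong convexity and strict minimizers

We turn to the problem $D-\operatorname{Min}\{f(x):x\in C\}$.

**Definition 4.1.** Let $x_0\in C$.

(a) The point $x_0$ is a local weak minimizer if $f(x)-f(x_0)\notin-\operatorname{int}D$ for all $x\in C$ near $x_0$. It is a global weak minimizer if this holds for all $x\in C$.

(b) The point $x_0$ is a global strict minimizer of order $k$ with constant $e\in\operatorname{int}D$ if
$$f(x)-f(x_0)-\|x-x_0\|^ke\notin-\operatorname{int}D\quad\forall x\in C.$$

By [8, Proposition 3.2], in finite dimension (b) holds for some $e$ exactly when $x_0$ is a global strict minimizer of order $k$ in the sense of Jiménez [9]. Every local strict minimizer of order $k$ is a local weak minimizer.

**Proposition 4.2.** *Let $f:C\to Y$ satisfy (1) or (4), with $e\in\operatorname{int}D$. Then every local weak minimizer of $f$ on $C$ is a global strict minimizer of order $k$ with the same constant $e$.*

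*Proof.* Let $\omega(t)$ be $t(1-t)$ or $W_k(t)$, according to the hypothesis. In both cases $\omega(t)/t\to1$ as $t\to0^+$. Let $x_0$ be a local weak minimizer, and suppose that $f(x)-f(x_0)-\|x-x_0\|^ke\in-\operatorname{int}D$ for some $x\in C$. For $t\in(0,1]$,
$$f(x_0+t(x-x_0))-f(x_0)\le_Dt\Big(f(x)-f(x_0)-\frac{\omega(t)}t\|x-x_0\|^ke\Big).$$
For small $t$ the right-hand side belongs to $-\operatorname{int}D$, and then so does the left-hand side. This contradicts local weak minimality. □

For real functions this is the familiar growth estimate at a minimizer. In the vector case it contains [8, Theorem 3.4]. Closedness, continuity and finite dimension are not needed, local strict minimality is relaxed to local weak minimality, and the constant is identified.

Conditions (1) and (4) do not change when a linear map is subtracted from $f$. This leads to the following converse.

**Theorem 4.3.** *Let $C\subset\mathbb R^n$ be convex, let $f:C\to\mathbb R^p$ be continuous and let $e\in\operatorname{int}D$. Assume that $f$ is $D$-convex or that $C$ is compact. The following statements are equivalent.*

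(a) *For every linear map $A:\mathbb R^n\to\mathbb R^p$, each local weak minimizer of $f-A$ on $C$ is a global strict minimizer of order k of $f-A$ with constant $e$.*

(b) *Statement (a) holds with global weak minimizers in place of local ones.*

(c) *Condition (4) holds.*

*These statements hold if $f$ is strongly $D$-convex of order $k$ on $C$ with constant $e$. Conversely, they imply that $f$ is strongly $D$-convex of order $k$ on $C$ with constant $\kappa_ke$, and the factor $\kappa_k$ is the best possible.*

*Proof.* Proposition 4.2, applied to $f-A$, shows that each of (c) and (1) implies (a). It is obvious that (a) implies (b).

Assume (b). Fix $\lambda\in D^+$ with $\lambda e=1$ and put $\varphi=\lambda f$. We claim that, if $\xi$ is a linear functional and $y$ minimizes $\varphi-\xi$ on $C$, then
$$\varphi(x)\ge\varphi(y)+\xi(x-y)+\|x-y\|^k\quad\forall x\in C.\tag{13}$$
Let $x\ne y$ and choose a linear functional $\ell$ with $\ell(x-y)=1$. Define
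$$c=\varphi(x)-\varphi(y)-\xi(x-y),\qquad v=f(x)-f(y)-\big(\varphi(x)-\varphi(y)\big)e,\qquad Au=\xi(u)e+\ell(u)v.$$
Since $\lambda v=0$, we have $\lambda A=\xi$. So $y$ minimizes $\lambda(f-A)$ on $C$, and it is therefore a global weak minimizer of $f-A$. Moreover, $(f-A)(x)-(f-A)(y)=ce$. By (b), $(c-\|x-y\|^k)e\notin-\operatorname{int}D$, and (13) follows.

Next we show that every point $y$ of the relative interior of $C$ minimizes $\varphi-\xi$ for some $\xi$. If $f$ is $D$-convex, any subgradient of $\varphi$ at $y$ will do. If $C$ is compact, let $\bar\varphi$ be the convex envelope of $\varphi$ and take $\xi\in\partial\bar\varphi(y)$. By Carathéodory's theorem and compactness, there is a finite convex combination $y=\sum_i\alpha_iy_i$, with $y_i\in C$ and $\alpha_i>0$, such that $\bar\varphi(y)=\sum_i\alpha_i\varphi(y_i)$. For all $x\in C$,
$$(\varphi-\xi)(x)\ge\bar\varphi(y)-\xi(y)=\sum_i\alpha_i(\varphi-\xi)(y_i).$$
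So every $y_i$ minimizes $\varphi-\xi$. By (13) the minimizer is unique, and hence $y_i=y$ for all $i$.

Thus the real function $\varphi$ satisfies (2), with constant $1$, on the relative interior of $C$. Theorem 3.1 gives $\lambda G_f(x,y,t)\ge W_k(t)\|x-y\|^k$ on that set, and by continuity on $C$. Every nonzero element of $D^+$ is a positive multiple of such a $\lambda$, so (c) holds.

Finally, (c) implies (1) with $\kappa_ke$ by Proposition 2.5(i). The map in Theorem 3.2(iii) is continuous and $D$-convex and satisfies (c), which shows that $\kappa_k$ cannot be increased. □

The assumption that $f$ is $D$-convex or $C$ is compact cannot simply be omitted. The function $f(x)=-x^2$ on $\mathbb R$ satisfies (a), since none of its linear perturbations has a local minimizer.

The idea of deducing convexity from the uniqueness of the minimizers of linear perturbations is known for real functions (see Volle and Hiriart-Urruty [16]). Growth conditions have been related to stability under linear perturbations in [6, 5] for real functions, and by Bednarczuk and Leśniewski [2] for vector-valued ones. What Theorem 4.3 adds is an exact description, by the single inequality (4), of the maps in its class whose perturbed weak minimizers are all strict of order $k$ with a prescribed constant.
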